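# A short proof that the quasi-strong KKT⁺ condition yields weak sharp solutions in convex-composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider programs in Banach spaces whose objective and constraints are proper lower semicontinuous convex functions of continuously differentiable maps, with a closed convex geometric constraint. A theorem of Zheng and Ng states that a feasible point around which the quasi-strong KKT⁺ condition holds is a local weak sharp solution. We give a short proof from Ekeland's variational principle and the Hahn–Banach theorem, with no approximate projection theorem and no calculus of generalized subdifferentials. The proof also establishes the local optimality of the point, which the original argument uses although it is not assumed.

**Keywords** Convex-composite optimization · Quasi-strong KKT condition · Weak sharp solution · Ekeland's variational principle

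**Mathematics Subject Classification** 90C31 · 90C46 · 49J52

## 1 Introduction

Consider a function $p$ from a Banach space $X$ into $\mathbb R\cup\{+\infty\}$ and a point $\bar x$ at which it is finite. This point is a *sharp minimum* of $p$ if, for some $c>0$,

$$c\|x-\bar x\|\le p(x)-p(\bar x)\quad\text{for all } x \text{ near } \bar x .$$

It is a *local weak sharp minimum* if the same holds with $\|x-\bar x\|$ replaced by the distance from $x$ to $\{w: p(w)=p(\bar x)\}$. For convex functions, weak sharpness was characterized through the normal cones of the solution set by Burke and Ferris [4], Burke and Deng [3], and Zheng and Ng [10]. In [12], Zheng and Ng took up the nonconvex problem

$$\min\ \phi_0(x)\quad\text{s.t.}\quad \phi_i(x)\le 0\ \ (i=1,\dots,m),\quad x\in C. \tag{1.1}$$

We keep their setting throughout. The set $C\subset X$ is closed and convex, and $\phi_i=\psi_i\circ f_i$ for $i=0,\dots,m$. Each $f_i$ is a continuously Fréchet differentiable map from $X$ into a Banach space $Y$, and each $\psi_i:Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.

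Let $\Omega$ be the feasible set of (1.1). For $\tau>0$ put

$$p_\tau(x):=\phi_0(x)+\tau\sum_{i=1}^m[\phi_i(x)]_+ +\tau\, d(x,C),$$

where $[a]_+=\max\{a,0\}$. Thus $p_\tau=\phi_0$ on $\Omega$. For $\bar x\in\Omega$, consider the closed set

$$S_{\bar x}:=\{x\in\Omega:\ \phi_0(x)\le\phi_0(\bar x)\}.$$

Following [12], $\bar x$ is a *local weak sharp solution* of (1.1) if, for some $\tau>0$, it is a local weak sharp minimum of $p_\tau$ and the sets $S_{\bar x}$ and $\{x: p_\tau(x)\le p_\tau(\bar x)\}$ coincide near $\bar x$.

For $u\in\Omega$ and $r,\tau>0$, let $I(u):=\{1\le i\le m:\phi_i(u)=0\}$ and

$$\begin{aligned}M(r,\tau;u):={}&f_0'(u)^*\big(rB_{Y^*}\cap\partial\psi_0(f_0(u))\big)\\&+\sum_{i\in I(u)}f_i'(u)^*\big(rB_{Y^*}\cap[0,\tau]\partial\psi_i(f_i(u))\big)+\tau B_{X^*}\cap N(C,u)\end{aligned}$$

(the notation is explained in Sect. 2). The *strong KKT⁺ condition* at $\bar x\in\Omega$ is

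$$0\in\operatorname{int}\bigcup_{n=1}^\infty M(n,n;\bar x). \tag{1.2}$$

The union is the set in [12, (1.7)], in which the multipliers are unrestricted in size. The *quasi-strong KKT⁺ condition* around $\bar x\in\Omega$ requires $\eta,r,\tau,\delta>0$ such that

$$\eta B_{X^*}\cap N_c(S_{\bar x},u)\subset M(r,\tau;u)\qquad\forall u\in S_{\bar x}\cap B(\bar x,\delta). \tag{1.3}$$

The main theorem of [12], Theorem 4.1 there, says that (1.3) makes $\bar x$ a local weak sharp solution. Its proof relies on an approximate projection theorem from [11]. Given $x\notin S_{\bar x}$, that theorem supplies an almost nearest point $u\in S_{\bar x}$ and a Clarke normal at $u$ almost aligned with $x-u$. A computation with multipliers then bounds $p_\tau(x)-\phi_0(u)$ from below. Finally $\phi_0(u)$ is replaced by $\phi_0(\bar x)$, and the points $x\in S_{\bar x}$ are set aside as trivial.

These last two steps are justified when $\bar x$ is a local solution. However, $\bar x$ is only assumed feasible, so one knows only that $\phi_0(u)\le\phi_0(\bar x)$. A complete proof along these lines therefore needs a further argument showing that $\phi_0$ is constant on $S_{\bar x}$ near $\bar x$ (see Example 4.1).

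Later work includes the study of subsmooth semi-infinite problems in [13] and the primal error bound criteria of Wei, Théra and Yao [9]. The latter rest on a tangential form of the approximate projection theorem, due to Shen, Yao and Zheng [8] (see [9, Lemma 2.1]). The constancy question does not arise in [9, Theorem 4.1(ii)], where the function is assumed to vanish on the boundary of the solution set. We know of no earlier proof that settles it under (1.3).

In this paper a single minimization replaces both the projection theorem and the constancy argument. We apply Ekeland's principle on $S_{\bar x}$ to

$$w\mapsto\|x-w\|+\frac{\phi_0(\bar x)-\phi_0(w)}{t},$$

where $t>0$ is small. The second term forces the value of $\phi_0$ at the selected point to be close to $\phi_0(\bar x)$. It does not disturb the first-order analysis, because (1.3) makes every nearby point of $S_{\bar x}$ a KKT point. This term is the new ingredient. Applying Ekeland's principle to a distance function is the standard idea behind approximate projections [8, 11], and Lemma 2.3 below condenses the multiplier computation of [12].

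Section 2 contains the three lemmas we need. Section 3 gives a brief proof of the result for isolated solutions [12, Theorem 3.1(i)]. Section 4, which is independent of Sect. 3, proves the main theorem. Section 5 deduces the corresponding criterion for metric regularity. The necessity results of [12], and its equivalences under surjectivity assumptions, are not treated here.

## 2 Preliminaries

We write $B(a,\delta)$ for an open ball, and $B_{X^*}$, $B_{Y^*}$ for the closed unit balls of the dual spaces. The symbols $\partial\psi$ and $N(C,u)$ denote the subdifferential and the normal cone of convex analysis, with $\partial\psi(y)=\emptyset$ for $y\notin\operatorname{dom}\psi$. As in [12], multiplication by $0$ gives the singular subdifferential, so that

$$[0,\tau]\partial\psi(y)=N(\operatorname{dom}\psi,y)\cup\bigcup_{0<s\le\tau}s\,\partial\psi(y).$$

For a closed set $A\subset X$ and $a\in A$, let $T_c(A,a)$ be the Clarke tangent cone and let

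$$N_c(A,a):=\{x^*\in X^*:\ \langle x^*,v\rangle\le0\ \ \forall v\in T_c(A,a)\}.$$

We use only two basic facts [5, Sect. 2.4]: $T_c(A,a)$ is a convex cone containing $0$, and each $v\in T_c(A,a)$ is the limit of a sequence $\{v_n\}$ with $a+v_n/n\in A$.

The total linearization error of the inner maps is

$$R(x,u):=\sum_{i=0}^m\|f_i(x)-f_i(u)-f_i'(u)(x-u)\|.$$

Since the derivatives are continuous, the mean value inequality gives, for every $a\in X$,

$$R(x,u)=o(\|x-u\|)\quad\text{as } x,u\to a. \tag{2.1}$$

**Lemma 2.1** (Ekeland [6]) *Let $D\subset X$ be closed, and let $F:D\to\mathbb R$ be lower semicontinuous and bounded below. For any $w_0\in D$ and $t>0$ there is $u\in D$ such that $F(u)\le F(w_0)$ and $F(u)\le F(w)+t\|w-u\|$ for all $w\in D$.*

The next lemma is a standard form of the Hahn–Banach theorem.

**Lemma 2.2** *Let $T\subset X$ be a convex cone containing $0$, and let $h\in X$. There is $u^*\in B_{X^*}$ such that $u^*\le0$ on $T$ and $\langle u^*,h\rangle=d(h,T)$.*

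*Proof* The function $d(\cdot,T)$ is sublinear, so it has a linear minorant $u^*$ that agrees with it at $h$. The other two properties hold because $d(\cdot,T)$ is at most $\|\cdot\|$ and vanishes on $T$. □

The composite structure enters only through the following estimate.

**Lemma 2.3** *Let $u\in\Omega$ and $x^*\in M(r,\tau;u)$. Then $p_\tau(u)$ is finite and*

$$\langle x^*,x-u\rangle\le p_\tau(x)-p_\tau(u)+rR(x,u)\qquad\forall x\in X.$$

*Proof* Write $x^*=\sum_{i\in\{0\}\cup I(u)}f_i'(u)^*y_i^*+z^*$ as in the definition of $M(r,\tau;u)$. Since $y_0^*\in\partial\psi_0(f_0(u))$, the value $p_\tau(u)=\phi_0(u)$ is finite. Moreover,

$$\begin{aligned}\langle y_0^*,f_0(x)-f_0(u)\rangle&\le\phi_0(x)-\phi_0(u),\\ \langle y_i^*,f_i(x)-f_i(u)\rangle&\le\tau[\phi_i(x)]_+\qquad(i\in I(u)),\\ \langle z^*,x-u\rangle&\le\tau\,d(x,C).\end{aligned}$$

The first line is the subgradient inequality. The second is trivial if $\phi_i(x)=+\infty$; otherwise its left side is at most $s\phi_i(x)$ for some $s\in[0,\tau]$, because $\phi_i(u)=0$. The third holds since $\langle z^*,x-u\rangle\le\langle z^*,x-c\rangle\le\tau\|x-c\|$ for all $c\in C$.

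Add these inequalities and replace each $f_i(x)-f_i(u)$ by $f_i'(u)(x-u)$. As $\|y_i^*\|\le r$, the replacement costs at most $rR(x,u)$. □

## 3 Strong KKT⁺ condition and sharp solutions

As in [12, Proposition 3.1], we use Baire's theorem. We apply it to sets that are closed by definition, so no weak* compactness is needed.

**Theorem 3.1** *If $\bar x\in\Omega$ satisfies (1.2), then $\bar x$ is a sharp minimum of some $p_\tau$ and a strict local solution of (1.1).*

*Proof* By (1.2) and Lemma 2.3, $\phi_0(\bar x)$ is finite and the sets

$$Q_n:=\{x^*:\ \langle x^*,x-\bar x\rangle\le p_n(x)-\phi_0(\bar x)+nR(x,\bar x)\ \ \forall x\in X\}$$

cover an open ball $U$ centred at $0$. They are closed, convex and increasing in $n$. By Baire's theorem, $x_0^*+2\eta B_{X^*}\subset Q_n$ for some $n$, some $x_0^*\in U$ and some $\eta>0$. After enlarging $n$ we also have $-x_0^*\in Q_n$, so $\eta B_{X^*}\subset Q_n$ by convexity. Taking the supremum over $\eta B_{X^*}$ gives

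$$\eta\|x-\bar x\|\le p_n(x)-p_n(\bar x)+nR(x,\bar x)\qquad\forall x\in X.$$

By (2.1), $\bar x$ is a sharp minimum of $p_n$. Since $p_n=\phi_0$ on $\Omega$, it is a strict local solution of (1.1). □

## 4 Quasi-strong KKT⁺ condition and weak sharp solutions

We now prove the main theorem. The point $\bar x$ is only required to be feasible, and the functions $\psi_i$ may take the value $+\infty$.

**Theorem 4.1** *Let $\bar x\in\Omega$, and suppose that (1.3) holds with constants $\eta,r,\tau,\delta>0$. Then for every $\varepsilon\in(0,\eta)$ there is $\sigma>0$ such that*

$$(\eta-\varepsilon)\,d(x,S_{\bar x})\le p_\tau(x)-p_\tau(\bar x)\qquad\forall x\in B(\bar x,\sigma). \tag{4.1}$$

*In particular, $\bar x$ is a local solution and a local weak sharp solution of (1.1).*

*Proof* Write $S=S_{\bar x}$ and $p=p_\tau$. By (2.1), choose $\sigma\in(0,\delta/2)$ such that $rR(x,u)\le\varepsilon\|x-u\|$ whenever $x$ and $u$ are within distance $2\sigma$ of $\bar x$. Let $D:=\{w\in S:\|w-\bar x\|\le2\sigma\}$.

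Given $u\in D$ and $x\in X$, take $u^*$ from Lemma 2.2 with $T=T_c(S,u)$ and $h=x-u$. Then $\eta u^*\in M(r,\tau;u)$ by (1.3). By Lemma 2.3, $p(u)$ is finite and

$$\eta\,d(x-u,T_c(S,u))\le p(x)-p(u)+rR(x,u). \tag{4.2}$$

The left side is nonnegative, so

$$p(u)-p(w)\le rR(w,u)\le\varepsilon\|w-u\|\qquad\forall u,w\in D. \tag{4.3}$$

In particular, the restriction of $p$ to $D$ is continuous.

Fix $x\in B(\bar x,\sigma)$ and $t>0$, and define

$$F(w):=\|x-w\|+\frac{p(\bar x)-p(w)}{t}\qquad(w\in D).$$

Both terms are continuous and nonnegative on $D$, and $F(\bar x)<\sigma$. Apply Lemma 2.1 with $w_0=\bar x$. The resulting point $u\in D$ has $F(u)<\sigma$, and therefore

$$\|x-u\|<\sigma,\qquad p(\bar x)-p(u)<t\sigma. \tag{4.4}$$

Let $v\in T_c(S,u)$, and take $v_n\to v$ with $w_n:=u+v_n/n\in S$. Since $\|u-\bar x\|<2\sigma$, we have $w_n\in D$ for large $n$. Note that $x-w_n=(1-\frac1n)(x-u)+\frac1n(x-u-v_n)$. By the choice of $u$, the triangle inequality and (4.3),

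$$0\le n\big(F(w_n)-F(u)\big)+t\|v_n\|\le\|x-u-v_n\|-\|x-u\|+t\|v_n\|+\frac rt\,nR(w_n,u).$$

The last term tends to $0$ by (2.1). Hence

$$\|x-u\|\le\|x-u-v\|+t\|v\|\le(1+t)\|x-u-v\|+t\|x-u\|.$$

Take the infimum over $v$. Since $d(x-u,T_c(S,u))\le\|x-u\|<\sigma$, we obtain

$$\|x-u\|\le d(x-u,T_c(S,u))+2t\sigma .$$

Together with (4.2) and (4.4), this gives

$$(\eta-\varepsilon)\,d(x,S)\le(\eta-\varepsilon)\|x-u\|\le p(x)-p(u)+2\eta t\sigma\le p(x)-p(\bar x)+(2\eta+1)t\sigma .$$

Letting $t\to0$ proves (4.1).

By (4.1), $\bar x$ minimizes $p$ on $B(\bar x,\sigma)$, so it is a local solution of (1.1). Also by (4.1), the sets $S$, $\{p\le p(\bar x)\}$ and $\{p=p(\bar x)\}$ coincide within this ball. They all contain $\bar x$, so their distance functions agree on $B(\bar x,\sigma/2)$. Thus $\bar x$ is a local weak sharp solution. □

*Remark 4.1* The proof works unchanged if each $T_c(S_{\bar x},u)$ is replaced by any convex cone that contains $0$ and lies in the contingent cone of $S_{\bar x}$ at $u$, and $N_c(S_{\bar x},u)$ in (1.3) is replaced by its polar. One only has to use step sizes $s_n\downarrow0$ in place of $1/n$.

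*Remark 4.2* One should not expect to avoid a completeness argument such as Lemma 2.1, because Theorem 4.1 contains the Bishop–Phelps theorem on the density of support points [2]. Indeed, let $\bar x$ be a boundary point of a closed convex set $K\subset X$, and suppose that $K$ has no support point near $\bar x$. For the unconstrained problem with $f_0$ the identity and $\psi_0=d(\cdot,K)^2$, we have $S_{\bar x}=K$, and (1.3) holds because $N(K,u)=\{0\}$ for $u\in K$ near $\bar x$. Then (4.1) reads $(\eta-\varepsilon)d(x,K)\le d(x,K)^2$, which fails at points outside $K$ close to $\bar x$.

The following example shows that the constancy of $\phi_0$ on $S_{\bar x}$ near $\bar x$ does not follow merely from the existence of multipliers at every point of $S_{\bar x}$.

*Example 4.1* Let $X=Y=C=\mathbb R$ and $m=1$, and let $\psi_0$ and $\psi_1$ be the identity. Put

$$f_1(x)=x^4\sin^2(\pi/x)\ \ (x\neq0),\qquad f_1(0)=0,\qquad f_0(x)=-\int_0^xf_1(s)\,ds.$$

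Then $\Omega=\{0\}\cup\{\pm1/n:n\ge1\}$, and for $\bar x=0$ we have $S_{\bar x}=\{0\}\cup\{1/n:n\ge1\}$. Both derivatives vanish on $\Omega$, so $M(1,1;u)=\{0\}$ for every $u\in S_{\bar x}$. Each point of $S_{\bar x}$ is therefore a KKT point, yet $\phi_0(1/n)<\phi_0(0)$ for all $n$. Here (1.3) fails because $N_c(S_{\bar x},1/n)=\mathbb R$.

## 5 Application to metric regularity of a convex-composite inequality

Let $\phi=\psi\circ f$, where $f:X\to Y$ is continuously differentiable and $\psi:Y\to\mathbb R$ is continuous and convex. Put $S:=\{x:\phi(x)\le0\}$. The hypothesis below is the strong BCQ⁺ condition of [12], and the conclusion is the implication (ii)⇒(i) of [12, Theorem 5.1], with an explicit constant.

**Corollary 5.1** *Let $\bar x\in S$, and suppose that there are $\tau,\delta>0$ such that*

$$N_c(S,u)\cap B_{X^*}\subset f'(u)^*\big([0,\tau]\partial\psi(f(u))\big)\qquad\forall u\in S\cap B(\bar x,\delta). \tag{5.1}$$

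*Then for every $\kappa>\tau$ we have $d(x,S)\le\kappa[\phi(x)]_+$ for all $x$ near $\bar x$.*

*Proof* In (1.1) take $m=1$, $C=X$, $f_0=f_1=f$, $\psi_0=0$ and $\psi_1=\psi$. Then $S_{\bar x}=S$ and $p_\tau=\tau[\phi]_+$. Since $\psi$ is Lipschitz near $f(\bar x)$, we may shrink $\delta$ so that all the sets $[0,\tau]\partial\psi(f(u))$ in (5.1) lie in one ball $rB_{Y^*}$.

If $\phi(u)=0$, then (5.1) gives the inclusion in (1.3) with $\eta=1$. If $\phi(u)<0$, then $u\in\operatorname{int}S$, so $N_c(S,u)=\{0\}$ and that inclusion is trivial. Now apply Theorem 4.1 with $\varepsilon=1-\tau/\kappa$. □

Condition (5.1) concerns points of the solution set. For criteria based on slopes at points outside that set, see Azé and Corvellec [1] and the recent paper of Han [7].
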